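# Identifying Natural Direct and Indirect Effects by Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the result of Didelez, Dawid & Geneletti (2006) that natural direct and indirect effects can be identified from observational data under five conditions on regime indicators. One elementary identity, used three times, replaces both their nested conditioning and their appeal to the back-door formula. The same identity yields the g-formula for any number of sequential treatments. We also make the positivity requirements explicit and correct a slip in the published final formula.

## 1 INTRODUCTION

To identify a causal effect is to compute a probability under an interventional regime from probabilities under the observational one. For natural direct and indirect effects (Robins & Greenland, 1992; Pearl, 2001), the intervention sets a treatment $X$ to one value and draws a mediator $Z$ as if $X$ had been set to another. The main result of Didelez, Dawid & Geneletti (2006, Section 4.4), henceforth DDG, identifies the resulting distribution of a response $Y$. It uses no counterfactuals and allows different covariate sets for the different sources of confounding.

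DDG expand the distribution of $Y$ over the first covariates, then over the second, then over the mediator. After each expansion they change regime in the conditional distributions that appear, and at the end they invoke the back-door formula. This follows the pattern for sequential treatments in Pearl & Robins (1995, Theorem 1) and Dawid & Didelez (2008, Theorem 1), where covariate steps alternate with treatment steps to build up the g-formula of Robins (1986).

Here we compare joint probabilities instead. A change of regime multiplies a suitable joint probability by a ratio, from which the distribution of the covariates cancels. The covariate steps disappear, and the back-door step becomes another instance of the same rule.

These ratios are the familiar inverse probability weights (Horvitz & Thompson, 1952; Pearl, 2000, Section 3.2). They have been used for dynamic regimes by Murphy et al. (2001), for mediation by Hong (2010), Huber (2014) and VanderWeele et al. (2014), and for sequential back-door adjustment by Jung et al. (2020). The regimes in which only the later treatments are controlled come from Pearl & Robins and from Dawid & Didelez. Our contribution is to combine these two known devices into a direct proof from DDG's assumptions.

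Section 2 sets up the framework and proves the identity, and Section 3 recalls the effects. Section 4 contains the proof, two examples and the extension to longer treatment sequences. Section 5 compares the argument with the earlier ones.

## 2 PRELIMINARIES

As in DDG, the variables are discrete and form the nodes of a DAG. A node may be vector-valued or unobserved.

### 2.1 REGIME INDICATORS

Under every regime the joint pmf is the product of the conditional pmfs of the nodes given their parents. The indicator $\sigma_A$ selects the factor for $A$ and affects no other factor. Its value $\emptyset$ selects the observational mechanism, and its value $s_a$ sets $A=a$. The parents of $A$ include every variable on which $A$ depends in any regime considered. We write $p$ for the observational pmf.

Summing out $A$ and its descendants, latest first, removes the factor for $A$. Hence *the non-descendants of $A$ have a joint distribution that does not depend on $\sigma_A$*. Summing out only the descendants shows that this factor is also the conditional pmf of $A$ given all its non-descendants.

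The statement $T\perp\!\!\!\perp\sigma_A\mid(A,C)$ says that the conditional pmfs of $T$ given $(A,C)$ under two values of $\sigma_A$ agree wherever both are defined. Other indicators are held at the values shown after a semicolon.

### 2.2 CHANGING ONE REGIME

Let $m$ and $m'$ be the pmfs under two regimes that differ only in $\sigma_A$. Suppose that $C$ consists of non-descendants of $A$ and that $T\perp\!\!\!\perp\sigma_A\mid(A,C)$. Then

$$
m'(c,a,t)=m(c,a,t)\,\frac{m'(a|c)}{m(a|c)}\qquad\text{whenever } m(c,a)>0. \tag{1}
$$

Indeed, if $m'(a|c)=0$, both sides vanish. Otherwise write $m(c,a,t)=m(c)\,m(a|c)\,m(t|c,a)$, and likewise for $m'$. The first factors agree by Section 2.1 and the last factors agree by assumption, which proves (1).

## 3 DIRECT / INDIRECT EFFECTS

Let $Z$ be a descendant of $X$, and let $W$ be a set of non-descendants of $X$. For a baseline value $x^*$ put

$$
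g(z|w):=p(z|w;\sigma_X=s_{x^*},\sigma_Z=\emptyset).
$$

The strategy $\sigma_Z=d_{W,x^*}$ draws $Z$ from this generally unknown pmf. With $\mu(x,x^*):=E(Y;\sigma_X=s_x,\sigma_Z=d_{W,x^*})$, the natural direct and indirect effects are

$$
NDE=\mu(x,x^*)-\mu(x^*,x^*),\qquad NIE=\mu(x,x)-\mu(x,x^*).
$$

All the terms have the same form, so the task is to identify $p(y;\sigma_X=s_x,\sigma_Z=d_{W,x^*})$ for a given pair of values $x,x^*$, equal or not.

DDG also require $Y\perp\!\!\!\perp\sigma_Z\mid(Z,W;\sigma_X=s_x)$, and the same at $x^*$, so that the two effects add up to the total effect. This condition is needed neither in their identification argument nor in ours.

## 4 IDENTIFICATION

### 4.1 ASSUMPTIONS

Let $S,L_1,L_2$ be sets of observed covariates, which may overlap, with $W\subset L_1\cup L_2$. DDG's assumptions are:

1. $W$, $S$ and $L_1$ consist of non-descendants of $X$ and $Z$;
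2. $L_2$ consists of non-descendants of $Z$;
3. $Y\perp\!\!\!\perp\sigma_X\mid(X,W,L_1;\sigma_Z=d_{W,x^*})$;
4. $Y\perp\!\!\!\perp\sigma_Z\mid(X,Z,L_1,L_2;\sigma_X=\emptyset)$;
5. $Z\perp\!\!\!\perp\sigma_X\mid(X,W,S;\sigma_Z=\emptyset)$.

These are preserved if we add $W$ to $L_1$, remove the enlarged $L_1$ from $L_2$, and remove $W$ from $S$. We do so, and write $L=(L_1,L_2)$. In particular $w$ is now part of $l_1$.

Positivity is also required; DDG refer elsewhere for its details. We assume only that

$$
\begin{aligned}
p(x|l_1)&>0 &&\text{if } p(l_1)>0,\\
p(z|l,x)&>0 &&\text{if } p(l,x)\,g(z|w)>0,\\
p(x^*|w,s)&>0 &&\text{if } p(w,s)>0.
\end{aligned} \tag{2}
$$

This is just what is needed for the identifying formula, (7) below, to be defined when products containing a zero factor are read as zero.

### 4.2 OBSERVATIONAL STUDIES

We prove that assumptions 1–5 and (2) imply (7). Denote by $r$, $q$ and $p^*$ the pmfs under

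$$
(\sigma_X,\sigma_Z)=(s_x,d_{W,x^*}),\quad(\emptyset,d_{W,x^*}),\quad(s_{x^*},\emptyset),
$$

respectively, so that the target is $r(y)$. Since $(L,X)$ are non-descendants of $Z$, we have $q(l,x)=p(l,x)$, and in particular $q(x|l_1)=p(x|l_1)$.

Assumptions 3, 4 and 5 are the independence required in (1) for

$$
(C,A,T)=(L_1,X,Y),\quad((L,X),Z,Y),\quad((W,S),X,Z).
$$

In each case $C$ consists of non-descendants of $A$, by assumptions 1 and 2. Hence (1) gives

$$
r(l_1,x,y)=q(l_1,x,y)\,\frac{1}{p(x|l_1)}, \tag{3}
$$

$$
q(l,x,z,y)=p(l,x,z,y)\,\frac{g(z|w)}{p(z|l,x)}, \tag{4}
$$

$$
p^*(w,s,x^*,z)=p(w,s,x^*,z)\,\frac{1}{p(x^*|w,s)}. \tag{5}
$$

The left sides are at most $p(l_1)$, $p(l,x)g(z|w)$ and $p(w,s)$. By (2) they vanish wherever the corresponding denominator is zero or undefined, so such points can be left out of all sums.

Sum (4) over $(l_2,z)$, insert the result in (3), and sum over $l_1$. Sum (5) over $s$ and divide by $p^*(w)=p(w)$. As $X$ is constant under $r$ and under $p^*$, we obtain

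$$
r(y)=\sum_{l,z}\frac{p(l,x,z,y)\,g(z|w)}{p(x|l_1)\,p(z|l,x)},\qquad
g(z|w)=\sum_s\frac{p(s,x^*,z|w)}{p(x^*|w,s)}. \tag{6}
$$

This already identifies $r(y)$. Each denominator in (6) cancels against the chain-rule factorization of its numerator, in the orders $(l_1,x,l_2,z,y)$ and $(s,x^*,z)$. What remains is DDG's formula,

$$
\boxed{
\begin{aligned}
&p(y;\sigma_X=s_x,\sigma_Z=d_{W,x^*})\\
&\quad=\sum_{l_1,l_2,z}p(y|l_1,l_2,x,z)\,p(l_2|l_1,x)\,p(l_1)\sum_s p(z|w,s,x^*)\,p(s|w),
\end{aligned}} \tag{7}
$$

and the proof is complete. $\square$

The index $s$ in (7) runs independently of $l$, even when $S$ and $L$ share variables. In terms of the original sets, before $W$ was added to $L_1$, the covariate factors are $p(l_2|w,l_1,x)\,p(w,l_1)$. These are the factors in DDG's intermediate steps, but their final display omits $w$ from them. The omission is harmless if $W\subset L_1$ and can matter otherwise.

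**Example 1:** Let all variables be binary, with $W$ a fair coin and $Y=W$. Let $X$ copy $W$ and let $Z$ copy $X$, each with an independent error of probability $1/4$. Take the original sets to be $L_1=S=\emptyset$ and $L_2=W$. All the assumptions hold, including the one in Section 3, because $Y$ depends only on $W$ and, observationally, $Z$ depends only on $X$. In every regime $Y=1$ has probability $1/2$, as (7) confirms. With $w$ omitted as described, the formula at $x=1$ would give $p(W=1|X=1)=3/4$.

Under the stronger assumption of simple stability (Dawid & Didelez, 2010), a single likelihood ratio converts the whole observational distribution of $(L,X,Z,Y)$ into the interventional one. The next example shows that this familiar argument does not cover DDG's result. This is why $L_2$ and $Z$ must be summed out between (4) and (3).

**Example 2:** Let $U_1,U_2,U_3$ be unobserved nodes without parents, and let the other observational parent sets be

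$$
\begin{gathered}
\mathrm{pa}_V=\{U_1,U_2\},\quad \mathrm{pa}_B=\{U_2,U_3\},\quad \mathrm{pa}_X=\{U_1,B\},\\
\mathrm{pa}_Z=\{X,V\},\quad \mathrm{pa}_Y=\{X,Z,U_3\}.
\end{gathered}
$$

Take $W=\emptyset$, $L_1=B$ and $L_2=S=V$. Assumptions 1 and 2 are clear, and 4 and 5 hold because they condition on both parents of $Z$. For assumption 3, delete the arrows into $Z$. Every back-door path from $X$ to $Y$ is then blocked, either at $B$ or at the collider $V$. The condition in Section 3 holds too: once the arrows into $X$ are deleted, the only back-door path from $Z$ to $Y$ that avoids $X$ is blocked at the collider $B$.

The weights in (6) give $V$ the conditional pmf $p(v|b,x)$, whereas $r(v|b)=p(v|b)$. These generally differ because of $U_1$. So the weights produce the right distribution for $Y$ but the wrong joint distribution. Nor can $V$ be dropped from $L_2$ or moved to $L_1$. Either change opens a path through $U_2\to B\leftarrow U_3$ in the graphical check of assumption 4 or 3, respectively.

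### 4.3 SEQUENTIAL TREATMENTS

DDG identify controlled and standardized direct effects by quoting the g-formula under their condition (3). That result also follows from our identity (1).

Consider treatments $X_1,\dots,X_K$ and covariates $L_1,\dots,L_K$, where each history $H_k=(L_1,X_1,\dots,X_{k-1},L_k)$ consists of non-descendants of $X_k$. A strategy draws $X_k$ from $g_k(x_k|h_k)$. Let $p_k$ be the pmf when the first $k$ treatments arise observationally and the others follow the strategy. Thus $p_0$ is the target and $p_K=p$.

DDG's condition gives $Y\perp\!\!\!\perp\sigma_{X_k}\mid(X_k,H_k)$ for the pair $p_{k-1},p_k$, for every $k$. For positivity (cf. Dawid & Didelez, 2010, Section 8), assume that $p(x_k|h_k)>0$ whenever $p(h_k)\prod_{j\le k}g_j(x_j|h_j)>0$. Put

$$
\rho_0=1,\qquad \rho_k=\prod_{j\le k}\frac{g_j(x_j|h_j)}{p(x_j|h_j)},
$$

with $\rho_k=0$ if $p(h_k,x_k)=0$. By Section 2.1, $p_{k-1}(h_k)=p(h_k)$ and $p_k(h_k,x_k)=p(h_k,x_k)$. Hence

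$$
\rho_{k-1}\,p_{k-1}(h_k,x_k,y)=\rho_k\,p_k(h_k,x_k,y).
$$

This follows from (1) if $p(h_k,x_k)>0$. Otherwise both sides vanish, the left one by positivity. Summing over $(h_k,x_k)$ shows that the expectation of $\rho_k\mathbf 1\{Y=y\}$ under $p_k$ does not depend on $k$. Comparing $k=0$ with $k=K$ and cancelling as before gives

$$
p_0(y)=\sum_{h_K,x_K}p(y|h_K,x_K)\prod_{k=1}^K g_k(x_k|h_k)\,p(l_k|h_{k-1},x_{k-1}),
$$

where the first covariate factor is $p(l_1)$. This is the g-formula.

## 5 DISCUSSION

The proof keeps the full generality of DDG's result. The covariate sets may overlap, $L_2$ may be affected by treatment, and the distribution need not be strictly positive. Assumptions 3–5 need only hold for the distributions concerned, whether or not they can be read off the graph.

The original argument is itself elementary, so the gain is one of economy. It has three nested expansions, each followed by its own substitution, and it imports the back-door formula. Ours has the three parallel equations (3)–(5), one for each of assumptions 3–5, followed by summation and cancellation. It imports no identification result.

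For $K$ treatments, the shortest earlier proof we know under these conditions is in the appendix of Dawid & Didelez (2008). It uses two families of conditional expectations linked by two recursions, and assumes that the conditioning events have positive probability. Section 4.3 replaces these by one quantity that stays constant from regime to regime, and it covers null events as well.

### References

Dawid, A.P. and Didelez, V. (2008). Identifying optimal sequential decisions. *Proc. 24th Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.3245.

Dawid, A.P. and Didelez, V. (2010). Identifying the consequences of dynamic treatment strategies: a decision-theoretic overview. *Statistics Surveys*, **4**, 184–231.

Didelez, V., Dawid, A.P. and Geneletti, S. (2006). Direct and indirect effects of sequential treatments. *Proc. 22nd Conference on Uncertainty in Artificial Intelligence*, 138–146. arXiv:1206.6840.

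Hong, G. (2010). Ratio of mediator probability weighting for estimating natural direct and indirect effects. *Proc. American Statistical Association, Biometrics Section*. arXiv:2506.03284.

Horvitz, D.G. and Thompson, D.J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, **47**, 663–685.

Huber, M. (2014). Identifying causal mechanisms (primarily) based on inverse probability weighting. *J. Applied Econometrics*, **29**, 920–943.

Jung, Y., Tian, J. and Bareinboim, E. (2020). Estimating causal effects using weighting-based estimators. *Proc. 34th AAAI Conference on Artificial Intelligence*.

Murphy, S.A., van der Laan, M.J., Robins, J.M. and the Conduct Problems Prevention Research Group (2001). Marginal mean models for dynamic regimes. *J. Amer. Statist. Assoc.*, **96**, 1410–1423.

Pearl, J. (2000). *Causality: Models, Reasoning and Inference*. Cambridge University Press.

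Pearl, J. (2001). Direct and indirect effects. *Proc. 17th Conference on Uncertainty in Artificial Intelligence*, 411–420.

Pearl, J. and Robins, J. (1995). Probabilistic evaluation of sequential plans from causal models with hidden variables. *Proc. 11th Conference on Uncertainty in Artificial Intelligence*, 444–453.

Robins, J.M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, **7**, 1393–1512.

Robins, J.M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology*, **3**, 143–155.

VanderWeele, T.J., Vansteelandt, S. and Robins, J.M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. *Epidemiology*, **25**, 300–306.
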